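# Private Multimodal Learning with Heavy-Tailed Noise: Optimal Rates by Residual Clipping

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang et al. (2023) stated a privacy-utility trade-off for contrastive learning of two linear encoders. It assumes sub-Gaussian data and an accurate initialization, and its cost of privacy is of order $(n\epsilon)^{-1/2}$. We give a one-pass algorithm, Res-CLIP, whose cost of privacy is of order $(n\epsilon)^{-1}$. Its error is minimax optimal up to constants under concentrated differential privacy, and up to $\sqrt{\log(1/\delta)}$ under $(\epsilon,\delta)$-differential privacy.

This rate does not require light-tailed noise. With finite noise variance, it is attained without initialization from a nearly minimal number of samples. With a weak pretrained model or a larger sample, the noise need not have any moments, symmetry or elliptical shape. Independence is what makes this possible: if the noise is only conditionally centered, we prove that a cost of order $(n\epsilon)^{-1/2}$ is unavoidable. Our lower bound also shows that the earlier theorem cannot hold as printed.

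## 1 Introduction

Contrastive training on paired images and text, as in CLIP (Radford et al., 2021), is a standard way to obtain multimodal representations. The pairs often contain personal information, which motivates training under differential privacy (DP). Private training usually clips the influence of each record. When the data have heavy tails, clipping introduces bias.

Huang et al. (2023) proposed DP-CLIP and analyzed it for linear encoders. In their model, two modalities of dimensions $d_1,d_2$ share an $r$-dimensional signal and carry independent sub-Gaussian noises of total variances $\nu_1,\nu_2$. Write $d=d_1+d_2$ and $D=r+\nu_1+\nu_2$. For an initialization close to the empirical minimizer, their Theorem 5.4 states the following error bound, up to logarithms:

$$\frac{\{rd\log(1/\delta)\}^{1/4}}{\sqrt{n\epsilon}}+\sqrt{\frac{rD^2}{n}}.\tag{1}$$

The sharpest related rates we know come from private principal component analysis (PCA). For spiked Gaussian data with constant signal-to-noise ratio, the rate $\sqrt{rd/n}+rd/(n\epsilon)$ is known up to logarithms. Liu, Kong, Jain and Oh (2022) obtained it for $r=1$. Cai et al. (2024) treated general $r$ with privacy holding on typical datasets, and Düngler and Sanyal (2026) did so with worst-case privacy. Gu et al. (2026) removed the eigengap for $r=1$. All these results assume light tails.

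Heavier tails have been handled under hypercontractivity by an inefficient estimator (Liu, Kong and Oh, 2022), and under elliptical symmetry (Kim and Jung, 2025). In general, heavy tails polynomially increase the cost of privacy, already for mean estimation (Kamath et al., 2020; Narayanan, 2023).

We show that heavy-tailed noise carries no such cost in the multimodal model. Our algorithm learns encoder $j$ with error of order

$$\frac{r\sqrt{d_j\nu_j\log(1/\delta)}}{n\epsilon}+\sqrt{\frac{r\nu_j}{n}},\tag{2}$$

with no hidden logarithms. If the noise has no variance, $\nu_j$ is a quantile of its squared norm.

The main observation is as follows. Contrasting two records makes their noise symmetric. Once the signal is subtracted from one modality, the residual is independent of the other modality. Hence the product of the clipped residual and the clipped embedding of the other modality has mean zero at the true encoder. We prove that, away from the truth, the clipping bias is a small multiple of the current error. Iterating removes the bias, even though a constant fraction of the data may be clipped at every step.

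We complement (2) with two lower bounds. The first shows that the rate is optimal even for Gaussian noise. It also contradicts (1) in some regimes, which we trace to a missing batch-size factor in the privacy calibration of DP-CLIP. The second shows that no method relying only on second moments of the noise can attain (2).

Section 2 reviews the background, and Section 3 describes the algorithm. Section 4 states the upper and lower bounds, and Section 5 discusses their limits. The proofs are in the appendices.

## 2 Preliminaries

**Differential Privacy.** Two datasets of size $n$ are adjacent if they differ in one record. A record contains both modalities.

**Definition 2.1** (Dwork et al., 2006; Bun and Steinke, 2016). An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\mathbb P(\mathcal A(\mathcal D)\in E)\le e^\epsilon\,\mathbb P(\mathcal A(\mathcal D')\in E)+\delta$ for all adjacent $\mathcal D,\mathcal D'$ and all events $E$. It is $\rho$-zero-concentrated DP ($\rho$-zCDP) if, for all adjacent inputs and all $a>1$, the Rényi divergence of order $a$ between the output laws is at most $a\rho$.

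We write $\rho=\mu^2/2$ and use two results of Bun and Steinke (2016). Adding $N(0,(\Delta/\mu)^2I)$ to a query of Euclidean sensitivity $\Delta$ is $\mu^2/2$-zCDP. Moreover, $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP.

Several of our ingredients have appeared before. Chen et al. (2020) showed that symmetry controls clipping bias, and Novikov et al. (2023) used symmetry to estimate a location without moments. Andrew et al. (2021) clip at a private quantile. In private regression, Varshney et al. (2022) and Liu et al. (2023) adapt the threshold to the residual, the latter clipping residual and covariate separately. Chang et al. (2026) study heavy-tailed errors in that setting.

Using one view as an instrument for another is classical in factor analysis (Madansky, 1964), and Liang et al. (2025) study private instrumental regression. The closest analogue of our residual step in private PCA is the tangent-space refinement of Düngler and Sanyal (2026).

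**CLIP.** Let $(x_{i,1},x_{i,2})\in\mathbb R^{d_1}\times\mathbb R^{d_2}$, $i\in[n]$, be the records. Let $G=[G_1,G_2]$ with $G_j\in\mathbb R^{r\times d_j}$. The linearized CLIP loss of Huang et al. (2023) is

$$-\frac1n\sum_i\langle G_1x_{i,1},G_2x_{i,2}\rangle+\frac1{n(n-1)}\sum_{i\ne i'}\langle G_1x_{i,1},G_2x_{i',2}\rangle+\frac\alpha4\|GG^\top-I\|_F^2,\tag{3}$$

where $\alpha$ is of constant order. Define the *contrasts*

$$X_{i,j}=(x_{2i-1,j}-x_{2i,j})/\sqrt2,\qquad i\le n/2 .$$

On the batch $\{2i-1,2i\}$, the unpenalized loss equals $-\langle G_1X_{i,1},G_2X_{i,2}\rangle$. We work with these disjoint batches of size two. Disjoint groups are also used by Li et al. (2026), who bound the gradient norm rather than the error of the representation.

## 3 Res-CLIP: Private Representations from Clipped Residuals

The algorithm takes the rank $r$, the privacy level $\mu$, an integer $L$ of logarithmic size, and the constants $K\ge2$ and $q\in(2,4]$ of Assumptions 4.1 and 4.3 below. Put

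$$\omega(t)=8K^2(4t)^{1-2/q},\qquad \lambda=\frac1{4K^2},\qquad \theta=\frac{\lambda}{32},\qquad m_0=\lfloor n/50\rfloor .$$

Define two clipping probabilities $p$ and $p_*$ by

$$\omega(p)=\frac1{48K^3},\qquad \omega(p_*)=\frac{\lambda^2}{64L}.$$

Thus $p$ is a constant and $1/p_*$ is polynomial in $L$. Let $\operatorname{clip}_s(y)=\min\{1,s/\|y\|\}\,y$.

We use three subroutines. Below, $X=(X_1,X_2)$ is a generic contrast, and $Y,Y'$ are linear functions of it.

- $\mathrm{Mean}(f,b,m)$ takes a function $f$ whose Euclidean (Frobenius) norm never exceeds $b$. It averages $f(X)$ over a fresh block of $m$ contrasts and adds independent $N(0,(2b/(m\mu))^2)$ noise to each entry.
- $\mathrm{Radius}(Y,\bar p,m)$ applies Mean to the vector $(\mathbf 1\{\|Y\|>2^i\})_{|i|\le L}$ with $b=\sqrt{2L+1}$. It returns the smallest $2^i$ whose entry is at most $\bar p/2$, or $2^L$ if there is none.
- $\mathrm{Cross}(Y,Y',m)$ computes $s=\mathrm{Radius}(Y,p,m)$ and $s'=\mathrm{Radius}(Y',p,m)$. It returns $\mathrm{Mean}(\operatorname{clip}_s(Y)\operatorname{clip}_{s'}(Y')^\top,ss',m)$.

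A *frame* is a matrix with orthonormal columns.

**Algorithm 1 (Res-CLIP).**

1. *Choose frames* $W_j\in\mathbb R^{d_j\times k_j}$, $j=1,2$, in one of three ways: (a) run Algorithm 2; (b) take them from a public pretrained model; (c) set $W_j=I_{d_j}$.
2. *Align.* Let $P_1\Lambda P_2^\top$ be the rank-$r$ truncated singular value decomposition of $\mathrm{Cross}(W_1^\top X_1,W_2^\top X_2,m_0)$. Set $V_j=W_jP_j$. If some $k_j<r$ or $\Lambda$ is singular, return zero encoders.
3. *Refine.* For $j=1,2$, put $j'=3-j$ and $H_0=V_j$. For $t=1,\dots,L$, set $m_t=\lfloor m_0(L^{-1}+2^{t-L})\rfloor$ and
$$R_t=\mathrm{Cross}\big(X_j-H_{t-1}V_j^\top X_j,\ V_{j'}^\top X_{j'},\ m_t\big),\qquad H_t=\mathrm{Proj}(H_{t-1}+R_t\Lambda^{-1}).$$
Here Proj is the Frobenius projection onto the operator-norm ball of radius $2K^3$. Set $G_j=H_L^\top$.
4. *Return* $G_1,G_2$.

**Algorithm 2 (Search).**

1. Set $J=\lceil48r/\theta^2\rceil+36L$, $m=\lfloor m_0/(LJ)\rfloor$, $\tau=2\sqrt{(1+K)/p_*}$ and $Q=I_d$.
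2. Compute $s_j=\mathrm{Radius}(X_j,p_*,m)$. Write $\bar X_j=\operatorname{clip}_{s_j}(X_j)$ and $s^2=s_1^2+s_2^2$. For $g=(g^{(1)},g^{(2)})\in\mathbb R^{d_1+d_2}$, let $\Psi(g)$ denote a call to $\mathrm{Mean}(f_g,\tau s,m)$, where
$$f_g(X)=\big(\bar X_1\operatorname{clip}_\tau\langle g^{(2)},\bar X_2\rangle,\ \ \bar X_2\operatorname{clip}_\tau\langle g^{(1)},\bar X_1\rangle\big).$$
3. Run $J$ rounds. In each round, draw $g_0\sim N(0,4^{-L}Q)$ and iterate $g_t=\theta^{-1}Q\,\Psi(\Psi(g_{t-1}))$ for $t=1,\dots,L$. If some $\|g_t\|>1$, immediately *accept* $w=g_t/\|g_t\|$, replace $Q$ by $Q-ww^\top$, and end the round.
4. Return orthonormal bases $W_1,W_2$ of the projections of $\operatorname{range}(I-Q)$ onto $\mathbb R^{d_1}$ and $\mathbb R^{d_2}$.

Every potential call to Mean has its own block, reserved in advance. The blocks contain at most $(4+3+18)m_0\le n/2$ contrasts in total. The algorithm therefore makes one pass over the data, and it runs in polynomial time.

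**Proposition 3.1.** *On arbitrary inputs, Res-CLIP is $\mu^2/2$-zCDP. For $0<\epsilon\le\log(1/\delta)$, the choice $\mu=\epsilon/(2\sqrt{\log(1/\delta)})$ makes it $(\epsilon,\delta)$-DP.*

**Remark 3.2.** At $G_2=V_2^\top$, the negative gradient of the two-record loss with respect to $G_1^\top$ is $X_1(V_2^\top X_2)^\top$. The refinement step replaces $X_1$ by its residual and clips the two factors separately. Algorithm 2 is a deflated noisy power method (Hardt and Price, 2014). With heavy tails its clipping is active, so the iteration is nonlinear and needs a different analysis.

## 4 Theoretical Analysis of Res-CLIP

We use the model of Huang et al. (2023). The records are independent and identically distributed, with

$$x_{i,j}=U_jz_i+\xi_{i,j},\qquad j=1,2,\tag{4}$$

where $U_j\in\mathbb R^{d_j\times r}$ are frames. The variables $z_i,\xi_{i,1},\xi_{i,2}$ are mutually independent, which is how we read their independence assumption. We drop the index $i$ for a generic record and write $\Sigma_y$ for the covariance of $y$.

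### 4.1 Privacy-utility Trade-off of Res-CLIP

Huang et al. measure error by $\min_A\|AG_j-G_j^*\|_F$, where $G^*$ minimizes the expectation of (3). They show that, up to a rotation, $G_j^*=\{(I+\Sigma_z/\alpha)/2\}^{1/2}U_j^\top$. Their error is therefore within constant factors of

$$\ell_j(G_j)=\min_{A\in\mathbb R^{r\times r}}\|AG_j-U_j^\top\|_F .$$

We use $\ell_j$ because it remains defined when the noise has no mean.

**Assumption 4.1** (Signal). $\mathbb Ez=0$, $K^{-1}I\preceq\Sigma_z\preceq I$, and $(\mathbb E|v^\top z|^q)^{1/q}\le K$ for every unit vector $v$.

**Assumption 4.2** (Noise Quantiles). Let $p_0=p/192$. For a constant $K'$, for $j=1,2$, and for every unit vector $v$,
$$\mathbb P\big((v^\top\xi_j)^2>K'\big)\le p_0,\qquad \mathbb P\big(\|\xi_j\|^2>K'\nu_j\big)\le p_0 .$$

**Assumption 4.3** (Finite Noise Variance). For $j=1,2$, $\mathbb E\xi_j=0$, $\|\Sigma_{\xi_j}\|\le K$ and $\operatorname{tr}\Sigma_{\xi_j}\le\nu_j$.

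The assumptions of Huang et al. imply Assumptions 4.1 and 4.3, where $\nu_j$ is their effective rank divided by their signal-to-noise ratio. By Markov's inequality, Assumption 4.3 implies Assumption 4.2 with $K'=K/p_0$. Assumption 4.2 also covers multivariate Cauchy noise. It further covers any law satisfying Assumption 4.3 mixed with a $p_0/2$ fraction of an arbitrary law.

Throughout, $\lesssim$ hides constants depending only on $K,K',q$, and $C_0$ is a sufficiently large constant of this kind.

**Theorem 4.4** (Privacy-utility Trade-off). *Suppose that Assumption 4.1 holds and $L\ge C_0\log d$. Suppose also that one of the following holds.*

*(a) Assumption 4.3 holds, the frames come from Algorithm 2, and*
$$n\ge L^{C_0}\big(rD+r\sqrt{dD}/\mu\big).$$

*(b) Assumption 4.2 holds, $W_j\in\mathbb R^{d_j\times r}$ are fixed frames with $\sigma_{\min}(W_j^\top U_j)\ge1/K$, and*
$$n\ge C_0L^2\big(r^2+r\sqrt d/\mu\big).$$

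*(c) Assumption 4.2 holds, $W_j=I_{d_j}$, and*
$$n\ge C_0L^2\big(D^2+D\sqrt d/\mu\big).$$

*Then for each $j\in\{1,2\}$ and $u\in[1,L]$, with probability at least $1-2e^{-u}$,*

$$\ell_j(G_j)\ \lesssim\ \underbrace{2^{-L}}_{\text{optimization}}+\underbrace{\frac{\sqrt{r\nu_j(rd_j+u)}}{n\mu}}_{\text{privacy}}+\underbrace{\sqrt{\frac{r\nu_ju}{n}}}_{\text{sampling}}.\tag{5}$$

*Consequently,*

$$\big(\mathbb E\,\ell_j(G_j)^2\big)^{1/2}\lesssim e^{-L/4}+\frac{r\sqrt{d_j\nu_j}}{n\mu}+\sqrt{\frac{r\nu_j}{n}}.\tag{6}$$

**Proof Outline of Theorem 4.4.** The main tool is Lemma A.1. It bounds the bias of a product of two clipped vectors in terms of their signal coefficients alone. The signal coefficient of the residual is proportional to the current error, so each refinement step contracts that error. The block sizes grow geometrically, which keeps logarithms out of the rate.

For case (a), we show that the clipped power step differs from a linear map by a small amount, both in value and on differences. We then couple two nearby trajectories, as in the saddle-escape argument of Jin et al. (2017). At least one of them leaves the unit ball, and its exit direction is correlated with the signal. After $O(r+L)$ rounds the accepted directions nearly contain the signal space.

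With $\mu$ as in Proposition 3.1 and $L$ logarithmic in $d$ and in the inverse target error, (6) gives (2). Compared with (1), the sampling term has $\nu_j$ in place of $D^2$. The privacy term is at most $\sqrt{r\nu_j}$ times the *square* of the one in (1). Both terms involve only the dimension and noise level of modality $j$, and the algorithm does not need to know $\nu_j$.

**Remark 4.5.** Huang et al. require $n\gg rD^2$, up to logarithms, and an initialization within a small constant Frobenius distance of the optimum. Case (b) asks only that the principal angles stay away from a right angle. Cases (a) and (c) need no initialization. When the two modalities are comparable and $\nu_j\gtrsim r$, Theorem 4.6 shows that the sample size in (a) is necessary for vanishing error, up to the power of $L$.

### 4.2 Lower Bounds

We state the bounds for $j=1$. Let $U^0=[I_r,0]^\top\in\mathbb R^{d_1\times r}$.

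**Theorem 4.6** (Gaussian Noise). *Let $d_1\ge2r$, $0<\nu_1\le d_1$ and $0<\gamma\le1/2$. In model (4), let $z\sim N(0,I_r)$ and $\xi_1\sim N(0,(\nu_1/d_1)I)$, and fix $U_2$ and the law of $\xi_2$. For every $\mu^2/2$-zCDP estimator with $\mu\le1$, there is a frame $U_1$ with $\|U_1-U^0\|_F\le2\gamma$ such that*

$$\big(\mathbb E\min\{\ell_1(G_1),1\}^2\big)^{1/2}\ge c\min\Big\{\gamma,\ \frac{r\sqrt{d_1\nu_1}}{n\mu}+\sqrt{\frac{r\nu_1}n}\Big\},$$

*where $c>0$ is universal. The same holds for $(\epsilon,\delta)$-DP estimators, with $\epsilon$ in place of $\mu$, if $\epsilon\le1$ and $\delta\le\sqrt{r\nu_1}/(24n)$.*

Thus the rate in (6) is optimal under zCDP, and (2) is optimal up to $\sqrt{\log(1/\delta)}$. Theorem 4.6 is a local, two-view counterpart of the PCA lower bounds of Cai et al. (2024) and Li et al. (2024). Its proof uses the score attack of Cai et al. (2023).

**Theorem 4.7** (Independence Is Needed). *Let $r=1$, $d_1\ge2$, $1\le\nu_1\le d_1$, $\epsilon\le1$ and $\delta\le\sqrt{\nu_1}/(24n)$. In model (4), let $z$ be a uniform sign and $\xi_2=0$. In place of independence of $\xi_1$ and $z$, assume only that*
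$$\mathbb E[\xi_1\mid z]=0,\qquad\|\operatorname{Cov}(\xi_1\mid z)\|\le1,\qquad\operatorname{tr}\operatorname{Cov}(\xi_1\mid z)\le\nu_1 .$$
*For every $(\epsilon,\delta)$-DP estimator, some distribution of this kind satisfies*
$$\big(\mathbb E\,\ell_1(G_1)^2\big)^{1/2}\ge c\min\Big\{1,\ \frac{(d_1\nu_1)^{1/4}}{\sqrt{n\epsilon}}\Big\}.$$

In this larger model, $U_1$ is still the left singular vector of the cross-covariance. So Theorem 4.4 cannot follow from a guarantee for private singular vectors that uses only these moment bounds. The proof adapts the rare-event construction of Narayanan (2023).

**Remark 4.8** (The Earlier Bound). Theorem 5.4 of Huang et al. cannot hold as printed. Take isotropic Gaussian noise and
$$r=1,\quad\epsilon=1,\quad n=k^3,\quad d_1=d_2=k^5,\quad\nu_1=\nu_2=k,\quad\delta=n^{-2},\qquad k\to\infty .$$
Run polynomially many iterations, starting from the population minimizer for $U_1=U^0$. The sample cross-covariance has Frobenius error $O_{\mathbb P}(D/\sqrt n)=o_{\mathbb P}(1)$. For a small constant $\gamma$, their hypotheses therefore hold with probability tending to one, uniformly over $\|U_1-U^0\|_F\le2\gamma$. Their bound tends to zero, whereas Theorem 4.6 gives the lower bound $c\gamma$.

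The cause is the calibration in their Proposition 3.1. Clipping a whole batch of size $b$ does not reduce the sensitivity by a factor $1/b$. The subsampled Gaussian analysis then calls for a noise multiplier of order $b\sqrt{T\log(1/\delta)}/(n\epsilon)$ over $T$ steps, and the printed multiplier lacks the factor $b$. Their experiments use a numerical accountant, and we make no claim about them.

## 5 Discussion

In the linear multimodal model, private encoders can be learned at the optimal Gaussian rate under very weak conditions on the noise. Theorem 4.7 shows that this depends on the noise being independent of the shared signal.

Three questions remain open here. Our bounds for $(\epsilon,\delta)$-DP differ by a factor $\sqrt{\log(1/\delta)}$. With neither noise moments nor a pretrained model, we need the larger sample size of case (c), and we do not know whether it is necessary. Finally, like the theorem of Huang et al., our analysis covers neither nonlinear encoders nor the softmax loss.

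## A Proofs of Theoretical Results

### A.1 Notation

For matrices, $\|\cdot\|$ is the operator norm and $\sigma_r$ is the $r$-th largest singular value.

A contrast has the form $X_j=U_jZ+\Xi_j$, where $Z,\Xi_1,\Xi_2$ are independent and symmetric. The covariance of $Z$ is $\Sigma_z$, and $\|v^\top Z\|_{L^q}\le\sqrt2K\|v\|$. Applying the triangle inequality in $L^{q/2}$ to the squared coordinates of $FZ$ gives

$$\big(\mathbb E\|FZ\|^q\big)^{1/q}\le\sqrt2K\|F\|_F\quad\text{for every fixed matrix }F.\tag{7}$$

Put $\Sigma=U_1\Sigma_zU_2^\top$ and $S=\begin{pmatrix}0&\Sigma\\\Sigma^\top&0\end{pmatrix}$. Then $\|S\|\le1$ and $\|S\|_F^2\le2r$. Write $\omega_0=\omega(p)$ and $\omega_*=\omega(p_*)$.

Each call to Mean is analyzed conditionally on the past, of which its block is independent. An event is *likely* if its conditional failure probability is $O(e^{-2L})$. We use $O(L(r+L))$ likely events. Since $L\ge C_0\log d$, they all hold with probability at least $1-e^{-L}$.

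### A.2 Differential Privacy of Res-CLIP

*Proof of Proposition 3.1.* Replacing a record changes at most one contrast, and hence the block of at most one call to Mean. The transcript before that call has the same law on both datasets. Given this transcript, the call is a Gaussian mechanism with sensitivity $2b/m$, so it is $\mu^2/2$-zCDP. Everything afterwards is post-processing that uses unchanged blocks.

For the stated $\mu$, we have $\rho+2\sqrt{\rho\log(1/\delta)}\le\epsilon/8+\epsilon/\sqrt2<\epsilon$. ∎

### A.3 Initialization Bound

We need four lemmas, which are proved in Appendix B.

**Lemma A.1** (Clipping Bias). *Let $Y_j=F_jZ+\zeta_j$ for $j=1,2$, where the matrices $F_j$ are fixed, $Z,\zeta_1,\zeta_2$ are independent, and each $\zeta_j$ is symmetric. Suppose that $\mathbb P(\|Y_j\|>s_j)\le\bar p$ for $j=1,2$. Then*
$$\mathcal E=\mathbb E\big[\operatorname{clip}_{s_1}(Y_1)\operatorname{clip}_{s_2}(Y_2)^\top\big]-F_1\Sigma_zF_2^\top$$
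*satisfies $\|\mathcal E\|\le\omega(\bar p)\|F_1\|\|F_2\|$ and $\|\mathcal E\|_F\le\omega(\bar p)\|F_1\|_F\|F_2\|$.*

**Lemma A.2** (Projected Noise). *Under Assumption 4.2, every fixed frame $W\in\mathbb R^{d_j\times k}$ satisfies*
$$\mathbb P\big(\|W^\top\Xi_j\|^2>4K'\min\{k,\nu_j\}\big)\le p/8 .$$

**Lemma A.3** (Radius). *Let $F(t)=\mathbb P(\|Y\|>t)$. Suppose that $F(2^L)\le\bar p/4$ and $m\ge CL(\bar p^{-2}+(\bar p\mu)^{-1})$, where $C$ is a large universal constant. Then it is likely that $s=\mathrm{Radius}(Y,\bar p,m)$ satisfies $F(s)\le\bar p$, and that $s\le2s_0+2^{-L}$ for every $s_0\ge0$ with $F(s_0)\le\bar p/4$.*

Under the conditions of Theorem 4.4, Lemma A.3 applies to every call to Radius:

- In Algorithm 1, $Y$ is the image of some $X_j$ under a matrix of norm at most $1+2K^3$. By Lemma A.2 and Markov's inequality for $Z$, we have $\|Y\|\lesssim\sqrt d$ outside probability $p/4$. The blocks have size $\gtrsim n/L$.
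- In Algorithm 2, $\mathbb E\|X_j\|^2\le\min\{D,(1+K)d\}$, the quantity $1/p_*$ is polynomial in $L$, and $m\gtrsim n/(rL^2)$.

In particular, it is likely that the radii of Algorithm 2 satisfy

$$\mathbb P(\|X_j\|>s_j)\le p_*,\qquad s^2\lesssim D/p_*.\tag{8}$$

**Lemma A.4** (Power Step). *Assume case (a) and (8). Fix $g,g'$ of norm at most $2$, and compute $\Psi(g)$ and $\Psi(g')$ from the same block and the same Gaussian noise. It is likely that*
$$\|\Psi(g)-Sg\|\le3\omega_*,\qquad\|\Psi(g')-Sg'\|\le3\omega_*,$$
$$\|\Psi(g)-\Psi(g')-S(g-g')\|\le2\omega_*\|g-g'\| .$$

**Theorem A.5.** *In case (a), on the likely events, Algorithm 2 returns frames with at most $8r/\theta^2$ columns each and with $\sigma_r(W_j^\top U_j)\ge1/K$.*

*Proof.* Put $\beta=8\omega_*=\lambda^2/(8L)$, so that $\beta\le\theta/2$. In a given round, let $M=QS^2Q$. Then $0\preceq M\preceq I$ and $\|M\|=\|QS\|^2$.

Let $g,g'\in\operatorname{range}(Q)$ have norm at most one. Let $g_+,g'_+$ be their successors, computed with common blocks and noise. By Lemma A.4, the two intermediate vectors have norm at most $1+3\omega_*\le2$, and their distance is at most $(1+2\omega_*)\|g-g'\|$. A second application of the lemma shows that it is likely that

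$$\|\theta g_+-Mg\|\le\beta,\qquad\|\theta(g_+-g'_+)-M(g-g')\|\le\beta\|g-g'\|.\tag{9}$$

By Lemma C.2, it is also likely that $\|g_0\|\le1/2$.

**Step 1: few vectors are accepted.** Suppose $w=g_t/\|g_t\|$ is accepted. Then $Qw=w$ and $\|g_{t-1}\|\le1$, so (9) gives
$$\theta<\langle w,\theta g_t\rangle\le\langle Sw,Sg_{t-1}\rangle+\beta\le\|Sw\|+\theta/2 .$$
The accepted vectors are orthonormal, so $\sum_w\|Sw\|^2\le\|S\|_F^2\le2r$. Hence there are at most $8r/\theta^2$ of them.

**Step 2: if $\|M\|\ge\lambda$, a round accepts with conditional probability at least $1/3$.** Let $v\in\operatorname{range}(Q)$ be a top unit eigenvector of $M$. Consider a second trajectory, started at $g_0'=g_0+4^{-L}v$ and run with the same blocks and noise.

Suppose that $\|g_0\|\le1/2$, that neither trajectory accepts, and that (9) holds at every step. Put $\Delta_t=g_t'-g_t$ and $\varrho_t=\|M\Delta_t\|/\|\Delta_t\|$. Then $\varrho_0\ge\lambda$ and $\varrho_t\le1$. By Cauchy–Schwarz, $\|M^2\Delta_t\|\ge\varrho_t^2\|\Delta_t\|$. Together with (9), this yields
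$$\|\Delta_{t+1}\|\ge\frac{\varrho_t-\beta}{\theta}\|\Delta_t\|,\qquad \varrho_{t+1}\ge\frac{\varrho_t^2-\beta}{\varrho_t+\beta}\ge\varrho_t-\frac{2\beta}{\varrho_t}.$$
By induction, $\varrho_t\ge\lambda-t\lambda/(2L)\ge\lambda/2$ for $t\le L$, and each step multiplies $\|\Delta_t\|$ by at least $(\lambda/4)/\theta=8$. Thus $\|\Delta_L\|\ge8^L4^{-L}>2$. This is impossible for two points of the unit ball.

So the probability that neither trajectory accepts is $O(Le^{-2L})$. The laws of $g_0$ and $g_0'$ are within $2^{-L}$ in total variation, so the two acceptance probabilities differ by at most $2^{-L}$. Each is therefore at least $1/3$.

**Step 3: conclusion.** Call a round good if it accepts or if it starts with $\|QS\|^2<\lambda$. By Step 2 and the Azuma–Hoeffding inequality, more than $J/6>8r/\theta^2$ rounds are good, outside probability $e^{-J/18}\le e^{-2L}$. By Step 1, some round starts with $\|QS\|^2<\lambda$. The range of $Q$ only shrinks, so the final $Q$ satisfies $\|QS\|<1/(2K)$.

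The range of $I-Q$ is contained in $\operatorname{range}(W_1)\oplus\operatorname{range}(W_2)$. Hence $\|(I-W_jW_j^\top)U_j\Sigma_z\|<1/(2K)$, which implies $\|(I-W_jW_j^\top)U_j\|<1/2$. It follows that $\sigma_r(W_j^\top U_j)\ge\sqrt3/2\ge1/K$. ∎

### A.4 Optimization and Statistical Error Bound

*Proof of Theorem 4.4.* We work on the likely events. In all three cases $\sigma_r(W_j^\top U_j)\ge1/K$, and $n$ exceeds $L^2(r^2+r\sqrt d/\mu)$ by as large a constant factor as we wish.

**Step 1: alignment.** Put $k=k_1+k_2$ and $h=r+\min\{k,\nu_1+\nu_2\}$. By Lemmas A.2 and A.3, both radii in the alignment step are $O(\sqrt h)$. Let $\widehat C$ be the output of Cross in that step. Lemmas A.1, C.1 and C.2 give
$$\|\widehat C-W_1^\top\Sigma W_2\|\le\omega_0+O\Big(h\sqrt{\frac Ln}+\frac{h\sqrt{k+L}}{n\mu}\Big)\le2\omega_0 .$$
For the last inequality, use $h,k\lesssim r$ in cases (a) and (b), and $h\le D$, $k=d$ in case (c).

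Set $A_j=V_j^\top U_j$, so that $\|A_j\|\le1$. Since $\Lambda=P_1^\top\widehat CP_2$ is diagonal,

$$\|\Lambda-A_j\Sigma_zA_{j'}^\top\|\le2\omega_0\qquad(j=1,2).\tag{10}$$

We have $\sigma_r(W_1^\top\Sigma W_2)\ge K^{-3}$. Weyl's inequality gives $\sigma_r(\Lambda)\ge K^{-3}-2\omega_0$, and then $\sigma_r(A_1\Sigma_zA_2^\top)\ge K^{-3}-4\omega_0$. All three factors of this product are square and have norm at most one. Therefore

$$\|\Lambda^{-1}\|\le2K^3,\qquad\|A_j^{-1}\|\le2K^3.\tag{11}$$

**Step 2: one refinement step.** Fix $j$. Put $H^*=U_jA_j^{-1}$ and $e_t=\|H_t-H^*\|_F$. By (11), $H^*$ lies in the ball onto which we project. With $\Delta=H^*-H_{t-1}$, the two arguments of Cross are
$$Y=\Delta A_jZ+(I-H_{t-1}V_j^\top)\Xi_j,\qquad Y'=A_{j'}Z+V_{j'}^\top\Xi_{j'} .$$

Apply Markov's inequality to the signal terms and Lemma A.2 to the noise terms. This gives $\|Y\|\lesssim e_{t-1}+\sqrt{\nu_j}$ and $\|Y'\|\lesssim\sqrt r$, each outside probability $p/4$. By Lemma A.3, both clipping probabilities are at most $p$, and
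$$ss'\lesssim\sqrt r\,(e_{t-1}+\sqrt{\nu_j}+2^{-L}).$$

The noise terms of $Y$ and $Y'$ are symmetric, and they are independent of each other and of $Z$. Let $\bar R_t$ be the mean of $R_t$ given the past and the radii. Lemma A.1 and (10) imply
$$\|\bar R_t-\Delta\Lambda\|_F\le3\omega_0e_{t-1}.$$

Define
$$u_t=u+2+L-t,\qquad\eta_t=\sqrt{\frac{ru_t}{m_t}}+\frac{\sqrt{r(rd_j+u_t)}}{m_t\mu}.$$
By Lemmas C.1 and C.2, outside probability $2e^{-u_t}$,
$$\|R_t-\bar R_t\|_F\lesssim\eta_t(e_{t-1}+\sqrt{\nu_j}+2^{-L}).$$
These failure probabilities sum to less than $e^{-u}$. Projection is nonexpansive and $2K^3\cdot3\omega_0=1/8$, so

$$e_t\le\|(R_t-\Delta\Lambda)\Lambda^{-1}\|_F\le\tfrac18e_{t-1}+C\eta_t(e_{t-1}+\sqrt{\nu_j}+2^{-L}).\tag{12}$$

**Step 3: summation.** We have $m_t\gtrsim n/L$ and $u_t\le2L+2$. The sample-size condition therefore ensures $C\eta_t\le1/8$, and (12) becomes
$$e_t\le\tfrac14e_{t-1}+C\eta_t\sqrt{\nu_j}+2^{-L}.$$
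We also have $m_{L-i}\gtrsim2^{-i}n$ and $u_{L-i}\le3u(1+i)$. Hence $\eta_{L-i}\lesssim2^i\sqrt{1+i}\;\eta$, where
$$\eta=\sqrt{\frac{ru}n}+\frac{\sqrt{r(rd_j+u)}}{n\mu}.$$
Since $e_0\lesssim\sqrt r\le2^L$, we conclude that
$$e_L\lesssim2^{-L}+\eta\sqrt{\nu_j}\sum_{i\ge0}2^{-i}\sqrt{1+i}\lesssim2^{-L}+\eta\sqrt{\nu_j}.$$

Finally, $\ell_j(G_j)\le\|H_LA_j-U_j\|_F\le e_L$. The total failure probability is at most $e^{-L}+e^{-u}$, which proves (5).

To obtain (6), integrate (5) over $u\in[1,L]$ and use $\ell_j\le\sqrt r$ on the remaining event. That event contributes at most $2re^{-L}\le e^{-L/2}$ to the second moment. ∎

### A.5 Lower Bounds

**Lemma A.6** (Score Bound). *Let $\gamma\le1/2$ and $\Theta=[-\gamma/\sqrt N,\gamma/\sqrt N]^N$. Let $(P_B)_{B\in\Theta}$ have positive densities that are smooth in $B$, with a centered score $\psi$ of uniformly bounded second moment. For an estimator $\widehat B\in\Theta$ based on $n$ samples, put $\mathcal R^2=\max_B\mathbb E\|\widehat B-B\|^2$.*

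*(i) Suppose that $\mathbb E\langle A,\psi\rangle^2\le v^2\|A\|^2$ for all $A,B$. Then $\mathcal R\ge c\min\{\gamma,\sqrt{N/n}/v\}$. If $\widehat B$ is $\mu^2/2$-zCDP with $\mu\le1$, then also $\mathcal R\ge c\min\{\gamma,N/(n\mu v)\}$.*

*(ii) Suppose that $\mathbb E|\langle A,\psi\rangle|\le v\|A\|$ and $\mathbb E\|\psi\|\le v\sqrt N$ for all $A,B$. (This follows from the hypothesis of (i).) If $\widehat B$ is $(\epsilon,\delta)$-DP with $\epsilon\le1$ and $\delta\le\sqrt N/(8nv)$, then $\mathcal R\ge c\min\{\gamma,N/(n\epsilon v)\}$.*

Both lower bounds use the same parametrization. Let $N=r(d_1-r)\ge rd_1/2$. View $B\in\Theta$ as a $(d_1-r)\times r$ matrix, so that $\|B\|_F\le\gamma$, and put
$$U(B)=\begin{pmatrix}\Gamma\\B\end{pmatrix},\qquad\Gamma=(I-B^\top B)^{1/2}\succeq\tfrac{\sqrt3}2I .$$
The derivative $\dot\Gamma$ in direction $A$ solves $\Gamma\dot\Gamma+\dot\Gamma\Gamma=-(A^\top B+B^\top A)$. Hence $\|\dot\Gamma\|_F\le\|A\|_F$, and the derivative of $U$ satisfies $\|\dot U[A]\|_F\le\sqrt2\|A\|_F$. In particular, $\|U(B)-U^0\|_F\le\sqrt2\gamma$.

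The lower left block of $U(B)U(B)^\top$ is $B\Gamma$, and for $B,B'\in\Theta$,
$$\|B\Gamma-B'\Gamma'\|_F\ge\big(\tfrac{\sqrt3}2-\tfrac12\big)\|B-B'\|_F\ge\tfrac13\|B-B'\|_F .$$
Given $G_1$, let $P$ be a rank-$r$ orthogonal projector whose range contains the row space of $G_1$. If $U_1=U(B)$, then $\|P-U_1U_1^\top\|_F\le\sqrt2\,\ell_1(G_1)$. Let $\widehat B$ minimize $\|P-U(B')U(B')^\top\|_F$ over $B'\in\Theta$. Then $\widehat B$ is as private as $G_1$. The triangle inequality and $\operatorname{diam}\Theta\le1$ give

$$\|\widehat B-B\|_F\le9\min\{\ell_1(G_1),1\}.\tag{13}$$

We may append latent variables to each record, because an estimator that ignores them remains private.

*Proof of Theorem 4.6.* Put $\sigma^2=\nu_1/d_1$ and append $z$ to each record. The law of $(z,x_2)$ does not depend on $B$, so $\langle A,\psi\rangle=\xi_1^\top\dot U[A]z/\sigma^2$. Its second moment is at most $2\|A\|_F^2/\sigma^2$. Lemma A.6 thus applies with $v=\sqrt2/\sigma$. We have
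$$\sqrt N/v\ge\sqrt{r\nu_1}/2,\qquad N/v\ge r\sqrt{d_1\nu_1}/3 .$$
Both claims now follow from (13). ∎

*Proof of Theorem 4.7.* Put
$$\kappa=\min\Big\{1,\frac{\sqrt{d_1\nu_1}}{n\epsilon}\Big\},\qquad\gamma=\frac{\sqrt\kappa}2,\qquad\sigma^2=\frac{\nu_1}{2\kappa d_1}.$$
Let $w=U(B)-U^0$, so that $\|w\|^2\le\kappa/2$. Draw $\chi\sim\mathrm{Bernoulli}(\kappa)$ and $\zeta\sim N(0,\sigma^2I)$, independently of each other and of $z$. Set
$$x_1=z\{U^0+\chi(w/\kappa+\zeta)\}.$$

The noise is $\xi_1=x_1-U(B)z=z\{(\chi/\kappa-1)w+\chi\zeta\}$. Given $z$, it is centered with covariance $\frac{1-\kappa}\kappa ww^\top+\frac{\nu_1}{2d_1}I$. This matrix has norm at most $1$ and trace at most $\nu_1$, as required.

Append $(z,\chi)$ to each record. The score is given by $\langle A,\psi\rangle=\chi\,\zeta^\top\dot U[A]/(\kappa\sigma^2)$. Since $\mathbb E\chi=\kappa$, it satisfies the hypothesis of Lemma A.6(ii) with $v=\sqrt2/\sigma=2\sqrt{\kappa d_1/\nu_1}$. The condition on $\delta$ holds because $\sqrt N/v\ge\sqrt{\nu_1/8}$. Moreover,
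$$\frac N{n\epsilon v}\ge\frac{\sqrt{d_1\nu_1}}{4n\epsilon\sqrt\kappa}\ge\frac{\sqrt\kappa}4 .$$
Hence $\mathcal R\ge c\sqrt\kappa/4$, and (13) completes the proof. ∎

## B Proof of Lemmas

*Proof of Lemma A.1.* Fix vectors $a$ and $\zeta\ne0$. Put $R_\pm=\|a\pm\zeta\|$ and $h_\pm=s/\max\{s,R_\pm\}$. We have $R_+^2-R_-^2=4\langle a,\zeta\rangle$ and $R_++R_-\ge2\|\zeta\|$. Therefore
$$|h_+-h_-|\le\frac{|R_+-R_-|}{\max\{R_+,R_-\}}\le\frac{2|\langle a,\zeta\rangle|}{\|\zeta\|^2}.$$
Let $\Pi_\zeta$ be the orthogonal projector onto the span of $\zeta$. It follows that

$$\frac{\operatorname{clip}_s(a+\zeta)+\operatorname{clip}_s(a-\zeta)}2=\frac{h_++h_-}2a+\frac{h_+-h_-}2\zeta=h\,a+h'\,\Pi_\zeta a,\tag{14}$$

with $h\in[0,1]$ and $|h'|\le1$. This representation also holds for $\zeta=0$. If neither of $a\pm\zeta$ is clipped, we can take $h=1$ and $h'=0$.

By independence and symmetry, the signs of $\zeta_1$ and $\zeta_2$ can be flipped separately without changing the joint law. Inside the expectation, we may therefore replace each clipped factor by (14), with $a=F_jZ$ and $\zeta=\zeta_j$.

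Let $E$ be the event that one of the four vectors $F_jZ\pm\zeta_j$ is clipped, so that $\mathbb P(E)\le4\bar p$. Expanding the product and subtracting $F_1ZZ^\top F_2^\top$ expresses $\mathcal E$ as a sum of four terms of the form
$$\mathbb E\big[c\,\Pi_1F_1Z\,(\Pi_2F_2Z)^\top\big],\qquad\Pi_j\in\{I,\Pi_{\zeta_j}\},\quad|c|\le\mathbf 1_E .$$
The scalar $c$ may depend on $Z$, but the projectors are independent of $Z$.

Let $\|B\|_F=1$. By Hölder's inequality and (7), applied conditionally on $\zeta_2$, the inner product of $B$ with each term is at most
$$\mathbb E\big[\mathbf 1_E\|F_1Z\|\,\|B\Pi_2F_2Z\|\big]\le(4\bar p)^{1-2/q}\cdot2K^2\|F_1\|_F\|F_2\| .$$
Summing the four terms proves the Frobenius bound.

For unit vectors $v_1,v_2$, the same argument gives
$$\mathbb E\big[\mathbf 1_E|v_1^\top\Pi_1F_1Z|\,|v_2^\top\Pi_2F_2Z|\big]\le(4\bar p)^{1-2/q}\cdot2K^2\|F_1\|\|F_2\|,$$
which proves the operator bound. ∎

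*Proof of Lemma A.2.* We use random rounding, as in Depersin and Lecué (2022). Let $v$ be uniform on the unit sphere of $\mathbb R^k$. For fixed $y$, we have $\mathbb E(v^\top y)^2=\|y\|^2/k$ and $\mathbb E(v^\top y)^4\le3\|y\|^4/k^2$. By the Paley–Zygmund inequality, $(v^\top y)^2\ge\|y\|^2/(2k)$ with probability at least $1/12$.

Applying Assumption 4.2 to the unit vector $Wv$ and averaging over $v$ gives $\mathbb P(\|W^\top\xi_j\|^2>2kK')\le12p_0$. The second condition of the assumption gives $\mathbb P(\|W^\top\xi_j\|^2>K'\nu_j)\le p_0$. Finally, $\|W^\top\Xi_j\|^2$ is at most twice the larger of two copies of $\|W^\top\xi_j\|^2$. The claim follows because $24p_0=p/8$. ∎

*Proof of Lemma A.3.* By Hoeffding's inequality and the Gaussian tail bound, it is likely that all $2L+1$ released entries have error $O(\sqrt{L/m}+L/(m\mu))$, which is at most $\bar p/4$. Then every grid point that passes the test has $F\le3\bar p/4$. Also, the smallest grid point that is at least $\min\{s_0,2^L\}$ passes the test. That point is at most $2s_0+2^{-L}$. ∎

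*Proof of Lemma A.4.* Let $\Delta=g-g'$. Scalar clipping is nondecreasing and $1$-Lipschitz. Hence the first block of $f_g-f_{g'}$ equals $cX_1X_2^\top\Delta^{(2)}$ for a random scalar $c\in[0,1]$.

We have $c=1$ outside the event $E$ that one of $X_1$, $X_2$, $\langle g^{(2)},\bar X_2\rangle$, $\langle g'^{(2)},\bar X_2\rangle$ is clipped. The last two variables have second moment at most $4(1+K)$. So (8) and the choice of $\tau$ give $\mathbb P(E)\le4p_*$.

For unit vectors $v_1,v_2$, expand $(v_1^\top X_1)(v_2^\top X_2)$ into signal and noise terms. The product of the two signals has $L^{q/2}$ norm at most $2K^2$. Each of the other three products has independent factors, and thus $L^2$ norm at most $K$. Since $q\le4$,
$$\mathbb E\big[\mathbf 1_E|v_1^\top X_1|\,|v_2^\top X_2|\big]\le2K^2(4p_*)^{1-2/q}+3K(4p_*)^{1/2}\le\omega_* .$$
The second block is treated in the same way. As $\mathbb EX_1X_2^\top=\Sigma$, we obtain

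$$\|\mathbb E(f_g-f_{g'})-S\Delta\|\le\omega_*\|\Delta\|.\tag{15}$$

Next, $\|f_g-f_{g'}\|\le s^2\|\Delta\|$ and $\mathbb E\|f_g-f_{g'}\|^2\le(1+K)s^2\|\Delta\|^2$. By Lemmas C.1 and C.2, it is likely that the sampling error of this difference and the norm of the Gaussian noise are, respectively,
$$O\Big(s\sqrt{\frac Lm}+\frac{s^2L}m\Big)\|\Delta\|\qquad\text{and}\qquad O\Big(\frac{\tau s\sqrt{d+L}}{m\mu}\Big).$$
The quantities $s^2/D$, $\tau$ and $1/\omega_*$ are bounded by fixed polynomials in $L$, and $m\gtrsim n/(rL^2)$. In case (a), the two errors are therefore at most $\omega_*\|\Delta\|/4$ and $\omega_*/2$.

The Gaussian noise cancels in $\Psi(g)-\Psi(g')$, so (15) gives the bound on the difference. For the other two bounds, apply the same estimates to the pairs $(g,0)$ and $(g',0)$, and use $f_0=0$. ∎

*Proof of Lemma A.6.* Put $a=\gamma/\sqrt N$. Give the coordinates of $B$ independent priors with density $a^{-1}\cos^2(\pi t/(2a))$ on $[-a,a]$. The joint prior density $\varphi$ vanishes on the boundary and satisfies $\mathbb E\|\nabla\log\varphi\|^2=\pi^2N^2/\gamma^2$.

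Let $R^2\le\mathcal R^2$ be the Bayes risk. Let $\psi_i$ be the score of record $i$, and put $T_i=\langle\widehat B-B,\psi_i\rangle$. Integration by parts in $B$ gives
$$\sum_i\mathbb ET_i+\mathbb E\langle\widehat B-B,\nabla\log\varphi\rangle=N .$$
If $R\ge\gamma/(2\pi)$, all claims hold. Otherwise Cauchy–Schwarz yields

$$\sum_i\mathbb ET_i\ge N/2.\tag{16}$$

Under the hypothesis of (i), $\mathbb E\|\sum_i\psi_i\|^2\le nNv^2$. The left side of (16) is then at most $Rv\sqrt{nN}$, which proves the first bound.

For the private bounds, let $\widehat B^{(i)}$ be the output after record $i$ is replaced by an independent copy. Put $T_i'=\langle\widehat B^{(i)}-B,\psi_i\rangle$. Given $B$, the two factors are independent, so $\mathbb ET_i'=0$.

Under zCDP, condition on $B$ and on both datasets. The $\chi^2$ divergence between the two output laws is at most $e^{\mu^2}-1\le2\mu^2$. Cauchy–Schwarz and Jensen's inequality give
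$$\mathbb ET_i\le\sqrt2\mu\,(\mathbb ET_i'^2)^{1/2}\le\sqrt2\mu vR .$$
Together with (16), this proves (i).

Under $(\epsilon,\delta)$-DP, condition in the same way and note that $|T_i|,|T_i'|\le\|\psi_i\|$. Integrating the privacy inequality over the level sets of the positive and negative parts gives
$$\mathbb ET_i\le\mathbb ET_i'+(e^\epsilon-1)\mathbb E|T_i'|+2\delta\,\mathbb E\|\psi_i\|\le2\epsilon vR+2\delta v\sqrt N .$$
Summed over $i$, the last term is at most $N/4$. Hence (16) gives $R\ge N/(8n\epsilon v)$. ∎

## C Auxiliary Results

In this section $C$ is a universal constant and $u\ge1$.

**Lemma C.1** (Vector Bernstein and Hoeffding Inequalities; Pinelis, 1994). *Let $Y_1,\dots,Y_m$ be independent copies of a Euclidean random vector $Y$ with $\|Y\|\le b$ and $\mathbb E\|Y\|^2\le v^2$. With probability at least $1-e^{-u}$,*
$$\Big\|\frac1m\sum_iY_i-\mathbb EY\Big\|\le C\min\Big\{v\sqrt{\frac um}+\frac{bu}m,\ \ b\sqrt{\frac um}\Big\}.$$

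**Lemma C.2** (Gaussian Norms; Vershynin, 2018). *Let $\Gamma\in\mathbb R^{k_1\times k_2}$ have independent $N(0,1)$ entries. Each of the following holds with probability at least $1-e^{-u}$:*
$$\|\Gamma\|_F\le C\sqrt{k_1k_2+u},\qquad\|\Gamma\|\le C\sqrt{k_1+k_2+u}.$$
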